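\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\h{\hfill\square}
\def\diam{\mathrm{diam}\,}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf NORMS THAT IMPROVE JUNG'S ESTIMATE FOR THE\\ SMALLEST ENCLOSING BALL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} By Jung's theorem, a finite set of diameter $2$ in a Hilbert space lies in a ball of radius $\sqrt2$. For the max norm, radius $1$ is enough. We ask which norms allow a radius $(1-\delta)\sqrt2$, with $\delta>0$ independent of the set. An $m$-dimensional space with this property has a quotient of dimension at least $\delta m$ within Banach--Mazur distance $6/\delta$ of a max-norm space. A Banach lattice has an equivalent norm with this property for some $\delta$, not necessarily a lattice norm, if and only if it is lattice isomorphic to an AM-space. An infinite-dimensional space never has the property if it is superreflexive, or if it is reflexive and isomorphic to a subspace of an order continuous Banach lattice. The threshold $\sqrt2$ is sharp. The main tool is a recentering algorithm that turns Jung's estimate into an inequality which survives renorming.

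\medskip
\noindent{\bf Key words.} Smallest enclosing ball, smallest intersecting ball, Jung constant, Banach lattices, equivalent norms, type and cotype.}

\section{Introduction and Problem Formulation}

Let $P$ be a nonempty finite subset of a real Banach space $X$. The optimal value of the \emph{smallest enclosing ball problem} for $P$ is
\[
r(P)=\inf_{x\in X}\max\{\|x-p\|:p\in P\}.
\]
The best bound for this value in terms of the diameter is given by the \emph{Jung constant}
\[
J(X)=\sup\Big\{\frac{2r(P)}{\diam P}: P\subset X\mbox{ finite},\ \diam P>0\Big\}\in[1,2].
\]
Allowing all bounded sets can only increase the supremum, so our lower bounds also hold for that version of the constant.

Nam, An and Salinas \cite{nas} study the smallest ball that meets finitely many convex sets in a reflexive space. Suppose the targets are balls with no common point, with set of centers $P$ and with extreme radii $r_{\min}$ and $r_{\max}$. The optimal value $r$ then satisfies
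\begin{equation}\label{sib}
\tfrac12\,\diam P-r_{\max}\le r\le \tfrac12J(X)\,\diam P-r_{\min}.
\end{equation}
They prove the Euclidean case, in which $J(\ell_2^m)=\sqrt{2m/(m+1)}$ by Jung's theorem \cite{jung}, and they treat the sum and max norms numerically. In general, (\ref{sib}) follows from $r(P)-r_{\max}\le r\le r(P)-r_{\min}$, and point targets show that its coefficients are optimal. Since $J(\ell_2)=\sqrt2$ and $J(\ell_\infty^m)=1$, we are led to the following question.
\begin{center}
\emph{For which norms is the estimate (\ref{sib}) better than in Hilbert space?}
\end{center}

Davis \cite{davis} showed that the Jung constant for bounded sets equals $1$ exactly in the $1$-injective spaces. The constant of $L_p$, $1\le p<\infty$, is $\max\{2^{1/p},2^{1-1/p}\}$; see \cite{pich}. Estimates for Orlicz norms, rearrangement invariant norms and other lattice norms are given in \cite{afs,rc,sf}. These are the closest earlier results known to us, and they concern the lattice norm itself. If the center is required to lie in the convex hull of $P$, then Dvoretzky's theorem gives the lower bound $\sqrt2$ in every infinite-dimensional space; see \cite{amir,mal}. That argument fails for unrestricted centers, because $J$ is not monotone under inclusion. Indeed, $J(\ell_\infty)=1$, although $\ell_\infty$ contains every separable space.

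We prove three results.
\begin{enumerate}
\item An $m$-dimensional normed space with $J(X)\le(1-\delta)\sqrt2$ has a quotient of dimension $\lceil\delta m\rceil$ and a subspace of dimension $\lfloor\sqrt\delta\,m^{1/3}\rfloor$, both within distance $12/\delta$ of max-norm spaces (Theorem \ref{finite}). No symmetry of the norm is needed.
\item A Banach lattice has an equivalent norm with $J<\sqrt2$ if and only if it is lattice isomorphic to an AM-space, and then it has one with $J=1$ (Theorem \ref{lattice}). The equivalent norm need not respect the order, and its distortion may be arbitrarily large. In particular, an infinite-dimensional space with an unconditional basis and $J<\sqrt2$ is isomorphic to $c_0$.
\item Hilbert space has the least Jung constant among the infinite-dimensional spaces of nontrivial type, and among the infinite-dimensional reflexive spaces that embed isomorphically in order continuous Banach lattices (Theorem \ref{reflexive}).
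\end{enumerate}
We do not settle whether $J(X)\ge\sqrt2$ for every infinite-dimensional reflexive space.

The following \emph{standing assumption} is in force from Section 3 on, except in statements that give their own hypothesis or conclusion about $J$.\\[1ex]
\emph{$X$ is a nonzero real Banach space, $\delta>0$, $\gamma=1-\delta$, $\theta=\gamma/\sqrt2$, and for every nonempty finite $P\subset X$ there is a point $c(P)\in X$ with}
\begin{equation}\label{standing}
\|p-c(P)\|\le\theta\,\diam P\quad\mbox{for all }p\in P.
\end{equation}
This holds for some $\delta$ exactly when $J(X)<\sqrt2$. In finite dimensions it is equivalent to $J(X)\le(1-\delta)\sqrt2$. Two-point sets force $\theta\ge1/2$, so $\delta<1/3$.

Section 2 collects the facts we use from Banach space theory. Section 3 presents the recentering algorithm and the inequality it yields. Sections 4 and 5 treat finite and infinite dimensions.

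\section{Tools of Banach Space Geometry}

We write $\B_X$ for the closed unit ball and $\la\cdot,\cdot\ra$ for the pairing of $X^*$ with $X$. The symbol $\E$ denotes the average over $\ve\in\{-1,1\}^n$. The distance between two spaces is the Banach--Mazur distance.

The first fact combines John's theorem with the Dvoretzky--Rogers lemma; see \cite{ball,ms}.

\begin{Proposition}\label{john} Let $\dim X=m$. There are a Euclidean norm $\|\cdot\|_2$ on $X$ with $\|x\|\le\|x\|_2\le\sqrt m\,\|x\|$ and an orthonormal basis $x_1,\ldots,x_m$ with $\|x_i\|\ge\sqrt{1-(i-1)/m}$.
\end{Proposition}
{\bf Proof:} Take the Euclidean norm of the ellipsoid of maximal volume in $\B_X$. John's theorem gives the norm inequalities and a decomposition $\mathrm{Id}=\sum_jc_j\,u_j\otimes u_j$, where $c_j>0$, $\sum_jc_j=m$, and each $u_j$ has norm one in $X^*$. Let $\Pi$ be the orthogonal projection onto $\{x_1,\ldots,x_{i-1}\}^\perp$. Taking traces, we find $j$ with $\|\Pi u_j\|_2^2\ge(m-i+1)/m$. Then $x_i=\Pi u_j/\|\Pi u_j\|_2$ satisfies $\|x_i\|\ge\la u_j,x_i\ra=\|\Pi u_j\|_2$. $\h$\medskip

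A space has \emph{nontrivial type} if $\E\|\sum\ve_ix_i\|\le C(\sum\|x_i\|^p)^{1/p}$ for some $p>1$, some $C$ and all finite families. It has \emph{finite cotype} if $(\sum\|x_i\|^q)^{1/q}\le C\,\E\|\sum\ve_ix_i\|$ for some $q<\infty$, some $C$ and all finite families.

\begin{Theorem}\label{facts} Let $X$ be an infinite-dimensional Banach space.

{\rm(i) (Dvoretzky; see \cite{ms}.)} For every $n$ there are $x_1,\ldots,x_n\in X$ with $\frac12\|a\|_2\le\|\sum a_ix_i\|\le\|a\|_2$ for all $a\in\R^n$.

{\rm(ii) (Maurey--Pisier; see \cite{ms}.)} If $X$ does not have finite cotype, then the same holds with $\|a\|_\infty$ in place of $\|a\|_2$.

{\rm(iii) (See \cite{ms,pis}.)} $X$ has nontrivial type if and only if $X^*$ does, and if and only if $X$ is $K$-convex. Superreflexive spaces have nontrivial type.

{\rm(iv) (Rosenthal \cite{ros}.)} A reflexive subspace of an $L_1$-space has nontrivial type.

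{\rm(v) (Brunel--Sucheston \cite{bs}.)} Every bounded sequence in $X$ has a subsequence $(u_t)$ such that, for every $n$ and $a\in\R^n$, the norm $\|\sum_ia_iu_{t_i}\|$ has a limit as $t_1\to\infty$ with $t_1<\cdots<t_n$.
\end{Theorem}

Let $L$ be a Banach lattice. Vectors $v,w$ are \emph{disjoint} if $|v|\wedge|w|=0$. For pairwise disjoint $w_t$, the norm $\|\sum a_tw_t\|_L$ depends only on the numbers $|a_t|$ and is nondecreasing in each of them. The lattice is an \emph{AM-space} if $\|v\vee w\|_L=\max\{\|v\|_L,\|w\|_L\}$ for $v,w\ge0$. It is \emph{order continuous} if every net decreasing to $0$ converges to $0$ in norm. Reflexive lattices and spaces with a $1$-unconditional basis are order continuous. We need the Kadec--Pe\l czy\'nski alternative; see \cite[Theorem 4.1]{fjt} and the proof of \cite[Proposition 1.c.8]{lt}.

\begin{Theorem}\label{kp} Let $Y$ be a separable closed subspace of an order continuous Banach lattice $L$. Either $Y$ is isomorphic to a subspace of an $L_1$-space, or there are a normalized sequence $(u_t)$ in $Y$ and a disjoint sequence $(w_t)$ in $L$ with $\|u_t-w_t\|_L\to0$.
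\end{Theorem}

For $L\ne\{0\}$ and $l\ge0$, put
\[
\varphi_l=\sup\Big\{\Big\|\sum_{t=1}^{2^l}w_t\Big\|_L: w_t\in\B_L\mbox{ pairwise disjoint}\Big\}.
\]
Zero vectors are allowed, so $1\le\varphi_l\le2^l$. The next two lemmas are standard. We include proofs of the forms we need.

\begin{Lemma}\label{split} Let $n=2^l$ and let $w_1,\ldots,w_n\in L$ be pairwise disjoint. There are $y_1,\ldots,y_n\in L^*$ such that
\[
\sum_t\la y_t,w_t\ra=\Big\|\sum_tw_t\Big\|_L,\qquad \Big\|\sum_tb_ty_t\Big\|_{L^*}\le\|b\|_\infty\ \ (b\in\R^n),\qquad \sum_t\|y_t\|_{L^*}\le2\varphi_l.
\]
\end{Lemma}
{\bf Proof:} Let $I_t$ be the ideal generated by $w_t$. For a positive $f\in L^*$ and $v\ge0$, put
\[
f_t(v)=\sup\{f(u):u\in I_t,\ 0\le u\le v\}.
\]
By the Riesz decomposition property, $f_t$ is additive. It therefore extends to a positive functional, which agrees with $f$ on $I_t$. Elements of different ideals $I_t$ are disjoint. Hence $u_t\in I_t$ and $0\le u_t\le v$ imply $\sum_tu_t\le v$, which gives $\sum_tf_t\le f$. Also, $\|f_t\|$ is the supremum of $f$ over the positive elements of $I_t\cap\B_L$, so $\sum_t\|f_t\|\le\varphi_l\|f\|$.

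Take $y\in\B_{L^*}$ with $\la y,\sum_tw_t\ra=\|\sum_tw_t\|_L$, and let $y_t=(y^+)_t-(y^-)_t$. Then $\la y_t,w_t\ra=\la y,w_t\ra$ and $|\sum_tb_ty_t|\le\|b\|_\infty|y|$. The three assertions follow. $\h$

\begin{Lemma}\label{am} If $M=\sup_l\varphi_l<\infty$, then $L$ has a lattice norm $\|\cdot\|_0$ that makes it an AM-space and satisfies $\|x\|_0\le\|x\|_L\le M\|x\|_0$. Every nonzero AM-space has Jung constant $1$.
\end{Lemma}
{\bf Proof:} Let $v_1,\ldots,v_k\in\B_L$ be positive, with $v=\bigvee_iv_i\neq0$. We claim that $\|v\|_L\le M$. By Kakutani's theorem, the ideal generated by $v$ is a space $C(K)$ in which $v=1$. A positive norm-one functional $f$ with $f(v)=\|v\|_L$ defines a regular measure on $K$. The sets $\{v_i=1\}$ cover $K$. Given $\tau>0$, we can thus find disjoint compact sets $K_i\subset\{v_i=1\}$ of total measure at least $\|v\|_L-\tau$. Choose disjointly supported continuous functions $h_i\ge0$ with $h_i=1$ on $K_i$. The vectors $h_i\wedge v_i$ are disjoint and lie in $\B_L$, so $\|v\|_L-\tau\le f(\sum_ih_i\wedge v_i)\le M$. This proves the claim. Now define
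\[
\|x\|_0=\inf\{\max_i\|v_i\|_L: v_i\ge0,\ |x|\le v_1\vee\cdots\vee v_k,\ k\ge1\}.
\]
The triangle inequality follows from $\bigvee_iv_i+\bigvee_jv'_j=\bigvee_{i,j}(v_i+v'_j)$. The norm bounds follow from the claim, and the AM property from the definition.

In an AM-space, let $z=\frac12(\bigvee P+\bigwedge P)$. For $p\in P$ one has $|p-z|\le\frac12\bigvee_{q,q'\in P}|q-q'|$, so $\|p-z\|\le\frac12\diam P$. $\h$

\section{A Recentering Algorithm and Its Consequences}

One application of (\ref{standing}) gains only the factor $\gamma$ over Hilbert space, and a change of norm can erase that gain. The algorithm below accumulates it. Repeated use of centers to regularize maps is familiar from the theory of uniform retracts; see \cite[Chapter 1]{bl} and, for H\"older maps, \cite{kal}. Testing a map against the edges of a discrete cube goes back to Enflo \cite{enf}.

For a map $F$ from a finite metric space $(T,d)$ to $X$, let
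\[
\omega_F(s)=\max\{\|F(a)-F(b)\|:d(a,b)\le s\}.
\]

\begin{Proposition}\label{smooth} Fix an integer $k\ge0$. Starting from $F_0=F$, define for $j=0,\ldots,k-1$ and $a\in T$
\[
z_j(a)=c\big(\{F_j(b):d(a,b)\le2^{k-j-1}\}\big),\qquad F_{j+1}(a)=\tfrac12\big(F_j(a)+z_j(a)\big).
\]
Then $G=F_k$ satisfies
\[
\omega_G(1)\le\theta^k\omega_F(2^k)\quad\mbox{and}\quad\|G(a)-F(a)\|\le\tfrac54\,\omega_F(2^k)\ \mbox{ for all }a\in T.
\]
\end{Proposition}
{\bf Proof:} Put $D_j=\omega_{F_j}(2^{k-j})$. The set that defines $z_j(a)$ has diameter at most $D_j$. Thus
\begin{equation}\label{step}
\|F_j(b)-z_j(a)\|\le\theta D_j\quad\mbox{whenever }d(a,b)\le2^{k-j-1}.
\end{equation}
The condition on $a,b$ is symmetric, and
\[
F_{j+1}(a)-F_{j+1}(b)=\tfrac12\big(F_j(a)-z_j(b)\big)+\tfrac12\big(z_j(a)-F_j(b)\big).
\]
Hence $D_{j+1}\le\theta D_j$, which gives the first estimate. Taking $b=a$ in (\ref{step}) yields $\|F_{j+1}(a)-F_j(a)\|\le\frac12\theta^{j+1}D_0$. These bounds add up to at most $\theta D_0/(2-2\theta)\le\frac54D_0$, since $\theta<1/\sqrt2$. $\h$\medskip

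The next inequality is the main tool of the paper.

\begin{Theorem}\label{key} Let $x_1,\ldots,x_n\in X$, $y_1,\ldots,y_n\in X^*$, and let $k\ge0$ be an integer. Suppose that $\|\sum_{i\in I}\pm x_i\|\le S$ for all choices of signs and all sets $I$ with $|I|\le2^k$. Then
\begin{equation}\label{keyeq}
\sum_{i=1}^n\la y_i,x_i\ra\le S\Big(\frac52\,\E\Big\|\sum_{i=1}^n\ve_iy_i\Big\|+\theta^k\sum_{i=1}^n\|y_i\|\Big).
\end{equation}
\end{Theorem}
{\bf Proof:} Give $T=\{-1,1\}^n$ the Hamming metric and let $F(\ve)=\sum_i\ve_ix_i$. Then $\omega_F(2^k)\le2S$. Let $G$ be given by Proposition \ref{smooth}, and let $\ve^{(i)}$ be $\ve$ with its $i$th sign changed. One has
\[
\|\E\,\ve_iG(\ve)\|=\tfrac12\big\|\E\,\ve_i\big(G(\ve)-G(\ve^{(i)})\big)\big\|\le\theta^kS
\]
and $\|F(\ve)-G(\ve)\|\le\frac52S$. Insert these bounds in the identity
\[
\sum_i\la y_i,x_i\ra=\E\Big\la\sum_i\ve_iy_i,\,F(\ve)-G(\ve)\Big\ra+\sum_i\big\la y_i,\E\,\ve_iG(\ve)\big\ra.
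\]
This gives (\ref{keyeq}). $\h$\medskip

For orthonormal vectors $S=2^{k/2}$, and then $S\theta^k=\gamma^k\to0$. This is where the threshold $\sqrt2$ enters. Passing to an equivalent norm multiplies the right side of (\ref{keyeq}) by a constant independent of $k$, so the decay persists. Put
\[
\eta(n)=\inf_{k=0,1,2,\ldots}\Big\{\frac52\,2^{k/2}\sqrt{\frac{2\ln(2n)}n}+\gamma^k\Big\}.
\]
This function depends only on $\delta$, and $\eta(n)\to0$ as $n\to\infty$.

\begin{Corollary}\label{hadamard} Let $n$ be a power of $2$. Suppose that $x_1,\ldots,x_n\in X$ and $y_1,\ldots,y_n\in X^*$ satisfy
\[
\Big\|\sum_ta_tx_t\Big\|\le\frac{\|a\|_2}{\sqrt n}\quad\mbox{and}\quad\Big\|\sum_ta_ty_t\Big\|\le\|a\|_\infty\quad\mbox{for all }a\in\R^n.
\]
Then $\sum_t\la y_t,x_t\ra\le\eta(n)$.
\end{Corollary}
{\bf Proof:} Let $H=(h_{it})$ be a Hadamard matrix of order $n$, and put $x'_i=\sum_th_{it}x_t$ and $y'_i=\sum_th_{it}y_t$. Then
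\[
\sum_i\la y'_i,x'_i\ra=n\sum_t\la y_t,x_t\ra,\qquad\Big\|\sum_ia_ix'_i\Big\|\le\frac{\|H^Ta\|_2}{\sqrt n}=\|a\|_2,\qquad\|y'_i\|\le1.
\]
Each coordinate of $H^T\ve$ is a sum of $n$ independent signs. The usual bound for a maximum of subgaussian variables gives
\[
\E\Big\|\sum_i\ve_iy'_i\Big\|\le\E\|H^T\ve\|_\infty\le\sqrt{2n\ln(2n)}.
\]
Apply Theorem \ref{key} to $x'_i,y'_i$ with $S=2^{k/2}$, and divide by $n$. $\h$

\section{Improving Jung's Estimate: Finite Dimensions}

We first show that the unit ball has a large projection and a large section that resemble cubes. This needs only one application of (\ref{standing}) for each choice of signs.

\begin{Theorem}\label{finite} Let $\dim X=m$, $n=\lceil\delta m\rceil$ and $s=\lfloor\sqrt\delta\,m^{1/3}\rfloor$.

{\rm(i)} There is a linear map $Q:X\to\R^n$ with
\[
\frac\delta6\,[-1,1]^n\subset Q(\B_X)\subset[-1,1]^n.
\]

{\rm(ii)} There are $v_1,\ldots,v_s\in X$ with
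\[
\|a\|_\infty\le\Big\|\sum_ia_iv_i\Big\|\le\frac{12}\delta\,\|a\|_\infty\quad\mbox{for all }a\in\R^s.
\]
\end{Theorem}
{\bf Proof:} (i) Take $\|\cdot\|_2$ and $x_1,\ldots,x_n$ from Proposition \ref{john}. Since $(n-1)/m<\delta<1/3$, there are unit functionals $y_i$ with
\[
\la y_i,x_i\ra\ge\sqrt{1-\delta}\ge1-2\delta/3.
\]
Fix $\ve\in\{-1,1\}^n$. The set $\{\ve_1x_1,\ldots,\ve_nx_n\}$ has diameter at most $\sqrt2$, so it lies in a ball of radius $1-\delta$. The center $z$ of that ball satisfies $\|z\|\le2$ and
\[
\ve_i\la y_i,z\ra\ge\la y_i,x_i\ra-\|\ve_ix_i-z\|\ge\delta/3\quad\mbox{for }i=1,\ldots,n.
\]
Choosing $\ve$ to be the sign pattern of $a$, we obtain $\|\sum_ia_iy_i\|\ge\frac\delta6\|a\|_1$ for every $a\in\R^n$. Let $Qx=(\la y_i,x\ra)_{i\le n}$. The support function of the compact convex set $Q(\B_X)$ is $a\mapsto\|\sum_ia_iy_i\|$. It lies between $\frac\delta6\|a\|_1$ and $\|a\|_1$, which proves (i).

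(ii) We use the standard device of restricting a Walsh expansion to a random set of variables. Put $\lambda=6/\delta$. By (i), there is an odd map $g:\{-1,1\}^n\to\lambda\B_X$ with $Qg(\ve)=\ve$. Write
\[
g(\ve)=\sum_{A\subset\{1,\ldots,n\}}g_A\prod_{i\in A}\ve_i.
\]
Then $g_A=0$ for even $|A|$, and $Qg_{\{i\}}$ is the $i$th coordinate vector. Parseval's identity gives $\sum_A\|g_A\|_2^2\le m\lambda^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{|A|=d}\|g_A\|\le\lambda\sqrt m\,\frac{n^{d/2}}{\sqrt{d!}}.
\]
A uniformly random $s$-element set $I\subset\{1,\ldots,n\}$ contains $A$ with probability at most $(s/n)^{|A|}$. Since $s/\sqrt n\le m^{-1/6}$, the expected value of $\sum_{A\subset I,\,|A|\ge3}\|g_A\|$ is at most
\[
\lambda\sqrt m\sum_{d=3,5,\ldots}\frac{m^{-d/6}}{\sqrt{d!}}\le\lambda\sum_{d=3,5,\ldots}\frac1{\sqrt{d!}}<\lambda.
\]
Fix $I$ for which that sum is at most $\lambda$. Averaging $g$ over the variables outside $I$ retains exactly the terms with $A\subset I$, and the average has norm at most $\lambda$. Consequently, $\|\sum_{i\in I}\ve_ig_{\{i\}}\|\le2\lambda$ for all signs. By convexity, the vectors $g_{\{i\}}$, $i\in I$, satisfy the upper bound in (ii). Applying $Q$ gives the lower bound. $\h$

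\begin{Corollary} Let $X_j$ be finite-dimensional spaces with $\dim X_j\to\infty$. If they satisfy the cotype inequality with the same $q<\infty$ and the same $C$, then $\liminf_jJ(X_j)\ge\sqrt2$.
\end{Corollary}
{\bf Proof:} Otherwise a subsequence satisfies (\ref{standing}) with one $\delta$. Theorem \ref{finite}(ii) then gives $s^{1/q}\le12C/\delta$ for arbitrarily large $s$. $\h$

\begin{Remark}{\rm For $k\ge2$, let $r_k(P)$ be the largest value of $r(P')$ over subsets $P'\subset P$ with at most $k$ points. In Hilbert space the best dimension-free bound is $r(P)\le\sqrt{k/(k-1)}\,r_k(P)$; see \cite{henk}. Theorem \ref{finite} remains true if (\ref{standing}) is replaced by
\[
r(P)\le(1-\delta)\sqrt{k/(k-1)}\;r_k(P)\quad\mbox{for all finite }P.
\]
Two-point sets again force $\delta<1/3$. Any $k$ orthonormal vectors lie within $\sqrt{(k-1)/k}$ of their mean, so the sets $\{\ve_ix_i\}$ again have radius at most $1-\delta$. The proof used nothing else.}
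\end{Remark}

Theorem \ref{key} gives a restriction on all subspaces of $X$. As for the cube, Euclidean sections have at most logarithmic dimension, whatever fixed distortion is allowed.

\begin{Proposition} Let $\dim X=m$. If a $d$-dimensional subspace of $X$ is within distance $A$ of $\ell_2^d$, then $d\le C\ln(2m)$, where $C$ depends only on $\delta$ and $A$.
\end{Proposition}
{\bf Proof:} Give the subspace a Euclidean norm with $\|x\|_2/A\le\|x\|\le\|x\|_2$. Choose $k\ge1$ with $\sqrt2\,\gamma^k\le1/(2A)$ and put $K=2^k$. Let $x_1,\ldots,x_n$ be a maximal family of Euclidean unit vectors in the subspace whose pairwise inner products lie in $[-1/K,1/K]$. The corresponding double caps cover the sphere, and each has measure at most $2e^{-d/(2K^2)}$ by \cite[Lemma 2.2]{ball}. Thus $d\le2K^2\ln(2n)$.

The hypothesis of Theorem \ref{key} holds with $S=\sqrt{2K}$. Choose unit functionals $y_i$ with $\la y_i,x_i\ra\ge1/A$. Proposition \ref{john}, applied to $X^*$, gives $\E\|\sum_i\ve_iy_i\|\le\sqrt{mn}$. Hence
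\[
\frac nA\le\frac52\sqrt{2Kmn}+\frac n{2A}.
\]
It follows that $n\le50A^2Km$, which proves the assertion. $\h$

\begin{Example}\label{sharp}{\rm Let $X$ be the product of $k$ copies of $\ell_2^d$, normed by the maximum of the $k$ Euclidean norms. Centers can be chosen in each factor separately, so $J(X)=\sqrt{2d/(d+1)}<\sqrt2$ for every $k$. The distance from $X$ to $\ell_2^{kd}$ is at most $\sqrt k$, while that from $\ell_\infty^{kd}$ to $\ell_2^{kd}$ is $\sqrt{kd}$. Thus $X$ is at distance at least $\sqrt d$ from $\ell_\infty^{kd}$. Jung constants just below $\sqrt2$ therefore occur in arbitrarily high dimensions, and the constant in Corollary \ref{basis} below must tend to infinity as $\delta\to0$.}
\end{Example}

\section{Improving Jung's Estimate: Lattices and Reflexive Spaces}

We begin with a statement for arbitrary infinite-dimensional spaces.

\begin{Proposition}\label{type} If $X$ is infinite-dimensional, then $X$ does not have nontrivial type, and $X^*$ has finite cotype.
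\end{Proposition}
{\bf Proof:} Fix $k$ with $\gamma^k\le1/4$. Take $x_1,\ldots,x_n$ from Theorem \ref{facts}(i), and unit functionals $y_i$ with $\la y_i,x_i\ra\ge1/2$. Theorem \ref{key} gives
\[
\frac n4\le\frac52\,2^{k/2}\,\E\Big\|\sum_i\ve_iy_i\Big\|.
\]
Since $n$ is arbitrary, $X^*$ does not have nontrivial type. By Theorem \ref{facts}(iii), neither does $X$.

Suppose that $X^*$ does not have finite cotype. For each $n=2^l$, Theorem \ref{facts}(ii) gives $y_1,\ldots,y_n\in X^*$ with $\|y_t\|\ge1/2$ and $\|\sum_ta_ty_t\|\le\|a\|_\infty$. Choose $x_t$ with $\|x_t\|=1/n$ and $\la y_t,x_t\ra\ge1/(3n)$. Then $\|\sum_ta_tx_t\|\le\|a\|_1/n\le\|a\|_2/\sqrt n$. Corollary \ref{hadamard} gives $1/3\le\eta(n)$, which is false for large $n$. $\h$

\begin{Remark}{\rm The recent preprint \cite{oai} proves that a real Banach space with the approximation property is $K$-convex if both it and its dual have finite cotype. Granting that result, Proposition \ref{type} and Theorem \ref{facts} show that an infinite-dimensional space with the approximation property and $J(X)<\sqrt2$ contains, for every $n$, a subspace within distance $2$ of $\ell_\infty^n$. No other statement here depends on \cite{oai}.}
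\end{Remark}

The next lemma excludes long disjoint families whose sums grow at a power rate faster than in Hilbert space.

\begin{Lemma}\label{growth} Suppose that $X$ is a subspace of a Banach lattice $L$ and
\begin{equation}\label{equiv}
\|x\|_L\le\|x\|\le\kappa\|x\|_L\quad\mbox{for all }x\in X.
\end{equation}
Let $B\ge1$, $0<\rho<1$ and $n=2^l$. Let $w_1,\ldots,w_n\in L$ be pairwise disjoint, with $\|\sum_tw_t\|_L=1$ and
\[
\Big\|\sum_{t\in I}w_t\Big\|_L\le B\Big(\frac\rho{\sqrt2}\Big)^{l-j}\quad\mbox{whenever }0\le j\le l\mbox{ and }|I|\le2^j.
\]
If there are $u_t\in X$ with $\sum_t\|u_t-w_t\|_L\le1/(2n)$, then $l\le l_0$, where $l_0$ depends only on $\delta,\kappa,B,\rho$.
\end{Lemma}
{\bf Proof:} Given $a\in\R^n$, rank its coordinates by decreasing absolute value. For $j=0,\ldots,l$, let $I_j$ consist of the indices whose rank lies in $[2^j,2^{j+1})$. Then $|I_j|\le2^j$, and $|a_t|\le2^{-j/2}\|a\|_2$ for $t\in I_j$. By disjointness,
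\[
\Big\|\sum_ta_tw_t\Big\|_L\le B\|a\|_2\sum_{j=0}^l2^{-j/2}\Big(\frac\rho{\sqrt2}\Big)^{l-j}\le\frac B{1-\rho}\,\frac{\|a\|_2}{\sqrt n}.
\]
Therefore $\|\sum_ta_tu_t\|\le C\|a\|_2/\sqrt n$, where $C=\kappa(1+B/(1-\rho))$.

Take $y_t$ from Lemma \ref{split}. Each has norm at most one in $L^*$, so $\sum_t\la y_t,u_t\ra\ge1/2$. By (\ref{equiv}), restriction from $L^*$ to $X^*$ does not increase norms. Corollary \ref{hadamard} with $x_t=u_t/C$ now gives $1/(2C)\le\eta(2^l)$. This bounds $l$. $\h$\medskip

We can now answer the question of Section 1 for Banach lattices, up to equivalence of norms.

\begin{Theorem}\label{lattice} For a nonzero Banach lattice $L$, the following are equivalent.

{\rm(i)} Some equivalent norm on $L$ has Jung constant less than $\sqrt2$.

{\rm(ii)} $L$ is lattice isomorphic to an AM-space.

{\rm(iii)} Some equivalent norm on $L$ has Jung constant $1$.

\noindent Moreover, if $X=(L,\|\cdot\|)$ satisfies {\rm(\ref{standing})} and {\rm(\ref{equiv})}, then $\sup_l\varphi_l\le M$, where $M$ depends only on $\delta$ and $\kappa$.
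\end{Theorem}
{\bf Proof:} By Lemma \ref{am}, it suffices to prove the last assertion. Put $\rho=\sqrt\gamma$ and $b=\sqrt2/\rho$, so that $b\theta=\rho<1$.

We first bound the growth of $\varphi_k$. Given $k$, choose $l\in\{0,\ldots,k\}$ that maximizes $\varphi_l/b^l$. Take $2^l$ disjoint vectors in $\B_L$ whose sum has norm at least $\varphi_l/2$, and divide them by the norm of that sum. The resulting vectors $w_t$ satisfy
\[
\Big\|\sum_{t\in I}w_t\Big\|_L\le\frac{2\varphi_j}{\varphi_l}\le2b^{\,j-l}\quad\mbox{for }j\le l\mbox{ and }|I|\le2^j.
\]
Lemma \ref{growth}, with $B=2$ and $u_t=w_t$, gives $l\le l_0=l_0(\delta,\kappa)$. Since $\varphi_k/b^k\le\varphi_l/b^l\le2^l$, we obtain
\begin{equation}\label{slow}
\varphi_k\le2^{l_0}b^k\quad\mbox{for all }k.
\end{equation}

Next we improve (\ref{slow}) to boundedness. Fix $k$, depending only on $\delta$ and $\kappa$, with $\kappa2^{l_0}\rho^k\le1/4$. Then $\kappa\varphi_k\theta^k\le1/4$. Let $l$ be arbitrary, let $w_1,\ldots,w_{2^l}\in\B_L$ be disjoint, and take $y_t$ from Lemma \ref{split}. Theorem \ref{key} applies with $S=\kappa\varphi_k$ and gives
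\[
\Big\|\sum_tw_t\Big\|_L=\sum_t\la y_t,w_t\ra\le\kappa\varphi_k\Big(\frac52+2\theta^k\varphi_l\Big)\le\frac52\,\kappa2^k+\frac12\,\varphi_l.
\]
Taking the supremum over the $w_t$, we conclude that $\varphi_l\le5\kappa2^k$. $\h$

\begin{Corollary}\label{basis} Suppose that $X$ has a finite or infinite $\kappa$-unconditional basis. Then the distance from $X$ to $\ell_\infty^m$ (if $\dim X=m$) or to $c_0$ (if $\dim X=\infty$) is bounded in terms of $\delta$ and $\kappa$ alone.
\end{Corollary}
{\bf Proof:} Let $(e_t)$ be the basis. The lattice norm
\[
\Big\|\sum_ta_te_t\Big\|_L=\frac1\kappa\sup_\pm\Big\|\sum_t\pm a_te_t\Big\|
\]
satisfies (\ref{equiv}). Rescale the basis so that $\|e_t\|_L=1$. Theorem \ref{lattice} gives $\|a\|_\infty\le\|\sum_ta_te_t\|\le\kappa M\|a\|_\infty$ for all finitely supported $a$. $\h$\medskip

For subspaces of lattices, the second half of the proof of Theorem \ref{lattice} is not available. In reflexive spaces the following observation replaces it. Related inequalities between Jung constants and separation constants appear in \cite{cp}.

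\begin{Lemma}\label{pairs} Let $X$ be reflexive, and let $(v_i)$ be an infinite sequence in $X$ with $\|v_i\|\ge\nu$ for all $i$ and $\|v_i\pm v_j\|\le D$ for all $i\ne j$. Then $\nu\le\theta D$.
\end{Lemma}
{\bf Proof:} Note that $\|v_i\|\le D$. Choose $y_i\in\B_{X^*}$ with $\la y_i,v_i\ra\ge\nu$. After passing to a subsequence, $(y_i)$ converges weakly, so $\frac12(y_{2i}-y_{2i+1})\to0$ weakly. Given $\tau>0$, Mazur's theorem provides a finite convex combination $y=\sum_{i\in I}\lambda_i(-1)^iy_i$ with $\|y\|\le\tau$. Let $z=c(\{(-1)^iv_i:i\in I\})$. Then $\|z\|\le2D$ and
\[
\nu\le\sum_{i\in I}\lambda_i\big\la(-1)^iy_i,\,(-1)^iv_i-z\big\ra+\la y,z\ra\le\theta D+2D\tau.
\]
Let $\tau\to0$. $\h$

\begin{Theorem}\label{reflexive} Let $X$ be an infinite-dimensional Banach space. Then $J(X)\ge\sqrt2=J(\ell_2)$ in each of the following cases.

{\rm(i)} $X$ has nontrivial type. This includes every superreflexive space.

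{\rm(ii)} $X$ is reflexive and isomorphic to a subspace of an order continuous Banach lattice.
\end{Theorem}
{\bf Proof:} Case (i) is contained in Proposition \ref{type}. In case (ii), suppose that (\ref{standing}) holds. Regard $X$ as a subspace of an order continuous lattice $L$, with norms related by (\ref{equiv}).

By Proposition \ref{type}, $X$ does not have nontrivial type. Countably many finite families witness this, so some separable closed subspace $Y$ does not have nontrivial type either. Since $Y$ is reflexive, Theorem \ref{facts}(iv) shows that it does not embed in an $L_1$-space. Theorem \ref{kp} then gives $u_t\in X$ with $\|u_t\|_L=1$ and disjoint $w_t\in L$ with $\|u_t-w_t\|_L\to0$. By Theorem \ref{facts}(v), we may assume that the limit
\[
N(a)=\lim_{t_1<\cdots<t_n,\ t_1\to\infty}\Big\|\sum_{i=1}^na_iu_{t_i}\Big\|
\]
exists for every $n$ and $a\in\R^n$.

Define sign vectors $a^j$ of length $2^j$ as follows. Put $a^0=(1)$, and let $a^{j+1}$ be whichever of $(a^j,a^j)$ and $(a^j,-a^j)$ has the larger value of $N$. Put $\nu_j=N(a^j)$, so that $\nu_0\ge1$. Divide $(u_t)$ into consecutive blocks of length $2^j$, and let $v_i$ be the sum of the $i$th block with signs $a^j$. Then $\|v_i\|\to\nu_j$, and $\max_\pm\|v_i\pm v_{i'}\|\to\nu_{j+1}$ as $i\to\infty$ with $i'>i$. Applying Lemma \ref{pairs} to the tails of $(v_i)$ gives $\nu_j\le\theta\nu_{j+1}$. Hence
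\begin{equation}\label{fast}
1\le\nu_j\le\theta^{\,l-j}\nu_l\quad\mbox{for }j\le l.
\end{equation}

Fix $l$ and put $n=2^l$. The $L$-norm of a sum of the $w_t$ is unchanged when signs are inserted. By (\ref{equiv}), a set $I_0$ of $n$ sufficiently large indices therefore satisfies
\[
\sigma:=\Big\|\sum_{t\in I_0}w_t\Big\|_L\ge\frac{\nu_l}{2\kappa},\qquad\sum_{t\in I_0}\|u_t-w_t\|_L\le\frac1{4\kappa n},
\]
and $\|\sum_{t\in I}w_t\|_L\le2\nu_j$ for all $j\le l$ and all $I\subset I_0$ with $|I|=2^j$. By monotonicity, the last bound also holds when $|I|\le2^j$. In view of (\ref{fast}), the vectors $w_t/\sigma$ and $u_t/\sigma$, $t\in I_0$, satisfy the hypotheses of Lemma \ref{growth} with $B=4\kappa$ and $\rho=\gamma$. These constants do not depend on $l$, and $l$ was arbitrary. This contradicts the lemma. $\h$\medskip

Hilbert space shows that $\sqrt2$ cannot be replaced by a larger number in Theorem \ref{lattice} or Theorem \ref{reflexive}. Two questions remain. We do not know whether the embedding hypothesis in Theorem \ref{reflexive}(ii) can be removed. We also do not know whether the finite-dimensional case of Corollary \ref{basis} holds with a bound depending on $\delta$ alone.

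\end{document}
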